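# A Critical Simplex Dimension for Dirichlet β-VAEs with Unrestricted Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian variational autoencoder with too many latent dimensions can let the extra ones collapse to the prior. We show that Dirichlet β-VAEs behave differently. We study the population objective over all encoders and all Gaussian decoders of fixed variance $\sigma^2$, for signals with a finite-entropy density on a compact part of a $d$-dimensional manifold, in the limit $\beta\sigma^2\to0$. When the observation noise variance is negligible compared with $\beta\sigma^2$, the optimal loss divided by $\beta$ exceeds that of exact inference by a limiting constant. This constant depends only on $d$ and on the number $K$ of simplex coordinates, and not on the data law or the concentration of the symmetric prior. It vanishes if and only if $K=d+1$, and for fixed $d$ it grows linearly in $K$. Over a finite range of $K$, the unpenalized objective therefore selects the number of components of a smooth, possibly nonlinear, mixture. We also show that near-optimal models do not collapse partially in this limit. Their posterior means spread over all $K-1$ dimensions of the simplex, so for $K>d+1$ their encoders become space-filling.

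## 1 Introduction

Variational autoencoders fit a latent-variable model through a tractable family of posteriors (Kingma and Welling, 2014). With a weight $\beta$ on the KL term (Higgins et al., 2017), their objective is a rate–distortion Lagrangian (Alemi et al., 2018). Posterior collapse plays two roles in this objective. Complete collapse destroys the representation. Partial collapse is often useful, because it removes latent dimensions that the data do not need.

Both forms are well studied for Gaussian latents. Wang and Ziyin (2022) characterize them in linear models, and Li et al. (2026) and Li (2026) give local criteria for nonlinear ones. For a positive density on a manifold diffeomorphic to $\mathbb R^d$, Dai and Wipf (2019) show that a Gaussian VAE of any latent dimension at least $d$ can fit the data with vanishing variational gap. At optimal solutions, exactly $d$ latent dimensions stay active (Zheng et al., 2022).

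Dirichlet VAEs are used when the latent coordinates are proportions, as in hyperspectral unmixing (Mantripragada and Qureshi, 2024). Doutsas and Figliuzzi (2026a) derive the threshold $\beta_c$ above which complete collapse is locally stable for a linear decoder, and later treat other latent families with affine decoders (Doutsas and Figliuzzi, 2026b). These analyses leave open global optima and nonlinear decoders. In particular, they do not say what a flexible model does with superfluous components. Joo et al. (2020) report empirically that such components do not collapse.

Our starting point is the decomposition used by Doutsas and Figliuzzi (2026a): a Dirichlet posterior has a mean composition and a *single* concentration. They show that the concentration cannot drive an escape from collapse. Far below $\beta_c$ it becomes decisive, since raising it to resolve one latent direction sharpens all the others. For a $d$-dimensional signal of entropy $h$, negligible observation noise, and unrestricted encoders and decoder means, our main result is that, as $\beta\sigma^2\to0$,

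$$
\frac1\beta\inf\mathcal L_\beta=\frac d2\log\frac1{2\pi\beta\sigma^2}+h+G(K-1,d)+o(1),
\qquad G(K-1,d)=0\iff K=d+1 .
$$

The first two terms are the optimum under exact inference. The universal constant $G$ is the price of the Dirichlet family.

The closest mathematical work is in information theory. The form of the formula follows Zador's theorem on quantization (Zador, 1982; Gray et al., 2002). Dimension-changing analog codes go back to Shannon (1949). For bandwidth expansion over a fixed Gaussian channel, smooth codes are suboptimal (Ziv, 1970) and finite-dimensional codes incur a strict loss (Ingber et al., 2008). For a scalar source, Taherzadeh and Khandani (2008) keep this loss bounded using a hierarchy of gaps, and relate performance to the box dimension of the signal set. Our proofs draw on these ideas. Here, however, the encoder chooses its own noise level for each observation and the noise is not Gaussian. We also prove that the loss has an exact limit, independent of the data and the prior.

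## 2 A critical simplex dimension for Dirichlet β-VAEs

**Problem setup.** Let $\mathcal M$ be a compact subset of an embedded $C^1$ submanifold of $\mathbb R^D$ of dimension $d\ge1$. Throughout, the signal $X$ has a density $\rho$ with respect to $d$-dimensional volume on $\mathcal M$, with $\mathbb E|\log\rho(X)|<\infty$. We write $h=-\mathbb E\log\rho(X)$. The observation $Y$ is any square-integrable random vector jointly distributed with $X$.

This covers the linear mixing model with $d+1$ affinely independent endmembers and Dirichlet abundances. It also covers nonlinear mixing by any $C^1$ embedding of a neighborhood of the abundance simplex.

**Dirichlet β-VAE.** Fix $K\ge2$ and $a>0$, and put $n=K-1$. The prior is $p=\mathrm{Dir}(a\mathbf 1)$ on $\Delta^{n}$. The posterior is $q_y=\mathrm{Dir}(\gamma(y))$, with concentration $s=\sum_k\gamma_k$ and mean $m=\gamma/s$. The decoder is $\mathcal N(f(z),\sigma^2I_D)$, and

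$$
\mathcal L_\beta(\gamma,f)=\mathbb E_Y\left[\mathbb E_{Z\sim q_Y}\frac{\|Y-f(Z)\|^2}{2\sigma^2}+\beta\,\mathrm{KL}(q_Y\|p)\right].
$$

Infima are over all Borel maps $\gamma$ and $f$. Lower bounds therefore hold for every architecture.

**High-resolution regime.** Set

$$
\tau=\beta\sigma^2,\qquad \varepsilon=\mathbb E\|Y-X\|^2/\tau .
$$

We let $\tau\to0$ with $\varepsilon$ bounded, keeping $K$, $a$ and the law of $X$ fixed. In the normalization of Doutsas and Figliuzzi (2026a), this means $\beta/\beta_c\to0$. Noiseless data have $\varepsilon=0$, and Gaussian noise of covariance $\sigma^2I_D$ gives $\varepsilon=D/\beta$.

**Theorem 1 (Universal value of the optimal objective).** *There are constants $G(n,d)\in[0,\infty)$, depending only on $n$ and $d$, such that in the high-resolution regime*

$$
\frac1\beta\inf_{\gamma,f}\mathcal L_\beta=\frac d2\log\frac1{2\pi\tau}+h+G(K-1,d)+O(\sqrt\varepsilon)+o(1). \tag{1}
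$$

*If the posteriors may be arbitrary distributions on the simplex, then (1) holds with $G$ replaced by $0$.*

*Proof sketch.* We define $G$ through codes between two cubes with isotropic Gaussian noise. For the upper bound, we tile the data and the simplex with copies of one code, ordered so that latent errors rarely cause large reconstruction errors. For the lower bound, we find a scale at which any good VAE splits into latent blocks, each serving a small region of the data. We reassemble these blocks into a code. Full proofs are in Appendix A. □

For noiseless data and $\beta=1$, $G$ is the limiting difference between the best log-likelihood and the best ELBO. Unlike $\beta_c$, it cannot be changed by tuning $a$. The next result determines when it vanishes.

**Theorem 2 (Critical simplex dimension).**

1. *$G(n,d)=0$ if and only if $n=d$.*
2. *For $n\ge d$, with $C_d$ depending only on $d$,*

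$$
\frac d2\log\frac{2\,\Gamma(\frac n2+\frac nd)}{d\,\Gamma(\frac n2)}+\log\frac{\Gamma(\frac d2+1)}{\Gamma(\frac n2+1)}-\frac{n-d}2\;\le\;G(n,d)\;\le\;6n+C_d . \tag{2}
$$

*For fixed $d$ and $n\to\infty$, the left side is asymptotic to $\kappa_dn$, where $\kappa_d=\frac{d+2}4\log(1+\frac2d)-\frac12>0$.*

*Proof sketch.* If $G=0$, the joint laws defined by the encoder and by the decoder agree asymptotically. Given the observation, their log-densities fluctuate like $-\chi^2_n/2$ and $-\chi^2_d/2$ respectively, which forces $n=d$. The explicit lower bound follows from a rearrangement inequality. □

The upper bound in (2) does not depend on $\tau$. This strongly constrains all near-optimal models.

**Theorem 3 (No partial collapse).** *In the high-resolution regime, consider models with $\mathcal L_\beta\le\inf\mathcal L_\beta+C\beta$ for a fixed $C$.*

1. *The concentration is of order $\tau^{-d/n}$: the variable $\log(s(Y)\tau^{d/n})$ is bounded in probability.*
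2. *Every weak limit $\nu$ of the law of $m(Y)$ satisfies $\mathrm{KL}(\nu\|p)<\infty$, so it has a density on $\Delta^n$. For small $\tau$, all $n$ eigenvalues of $\mathrm{Cov}(m(Y))$ on the simplex tangent space are bounded away from zero.*
3. *Let $n>d$ and $d/n<\alpha\le1$. If $m$ is $\alpha$-Hölder with constant $\Lambda_\tau$ on a set whose probability is bounded away from zero, then $\Lambda_\tau\ge c\,\tau^{-(\alpha-d/n)/2}$ for some $c>0$ and all small $\tau$.*

*Moreover, for $d/n<\alpha\le1$, any family of models whose mean maps are uniformly $\alpha$-Hölder on $\mathbb R^D$ satisfies $\mathcal L_\beta\ge\inf\mathcal L_\beta+c\beta\log(1/\tau)$ for some $c>0$ and all small $\tau$.*

*Proof sketch.* By Theorem 1, the aggregated posterior of a near-optimal model is within bounded KL divergence of the prior. The individual posteriors shrink in all directions, so their means must do the spreading. □

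Table 1: Gaussian and Dirichlet VAEs at high resolution. The Gaussian column summarizes Dai and Wipf (2019) and Zheng et al. (2022), under their assumptions.

| | **Gaussian VAE** | **Dirichlet β-VAE** |
|---|---|---|
| Posterior spread | Adjustable in each direction | One concentration |
| Latent dimension $n$ | Every $n\ge d$ fits the data with vanishing variational gap | Only $n=d$ reaches the exact-inference optimum |
| Active directions when $n>d$ | $d$ | $n$ |

## 3 Consequences for simplex inverse problems

**Selecting the number of components.** A mixture of $d+1$ materials has dimension $d$. The optimal objective recovers this number without a complexity penalty.

**Corollary 1.** *Let $Y=X+\sigma\xi$ with $\xi$ standard Gaussian. Fix $K_{\max}\ge d+1$ and a prior concentration for each $K\le K_{\max}$. There are $\beta_0,\tau_0>0$ such that, whenever $\beta\ge\beta_0$ and $\beta\sigma^2\le\tau_0$, the unique minimizer of $K\mapsto\inf\mathcal L_\beta$ on $\{2,\dots,K_{\max}\}$ is $d+1$. If $Y=X$, the condition $\beta\ge\beta_0$ is unnecessary.*

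*Proof.* Make the error terms in (1) smaller than half the least of the finitely many positive constants $G(K-1,d)$ with $K\ne d+1$. □

For three materials, (2) shows that $K=4,5,6$ lose at least $0.029$, $0.098$ and $0.19$ nats per observation in the limit.

**Interpreting the coordinates.** Theorem 3 is consistent with the absence of collapsed components reported by Joo et al. (2020). It also shows that this absence need not indicate a good representation. With $K>d+1$, every coordinate of a near-optimal model is active. Yet the Lipschitz constant of its estimated abundances diverges at least as fast as $\tau^{-(K-1-d)/(2K-2)}$.

## 4 Limitations

The results concern population optima over unrestricted maps. They do not show that training reaches these optima, and we report no experiments. They are asymptotic at fixed $K$ and $a$, with no explicit value for $\tau_0$. For noisy data at $\beta=1$, Theorem 3 applies, but (1) determines the optimum only up to a bounded error. We do not compute $G(n,d)$ for $n\ne d$. Finally, selecting the correct $K$ does not imply that the true abundances are recovered.

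## 5 Conclusion

At high resolution and negligible noise, an unrestricted Dirichlet β-VAE loses a universal constant relative to exact inference. The constant is zero only when the simplex has the dimension of the data. Near-optimal models with extra coordinates fill them with an increasingly irregular encoder. In this regime, $K$ should therefore be selected, and Corollary 1 shows that the objective itself can select it.

## A Proofs of the theoretical results

### A.1 Dirichlet preliminaries

We parametrize the simplex by its first $n$ coordinates. Let $S(m)$ be the corresponding $n\times n$ block of $\mathrm{Diag}(m)-mm^\top$. Define

$$
\zeta(m)=p(m)\sqrt{\det S(m)},\qquad \omega=\frac{\zeta(m)^{2/n}}s,\qquad \Psi(z)=-\sum_{k=1}^K\log z_k .
$$

**Lemma 1 (Concentrated posteriors).** *Let $Z\sim q=\mathrm{Dir}(sm)$.*

*(a) For all $s$ and $m$, $\mathrm{KL}(q\|p)\le\frac n2\log s+a\,\mathbb E_q\Psi+C_{K,a}$.*

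*(b) As $s\to\infty$, uniformly for $m$ in compact subsets of the open simplex,*
$$\mathrm{KL}(q\|p)=-\tfrac n2\log(2\pi e\,\omega)+o(1),$$
*and the density of $\sqrt s(Z-m)$ converges to that of $\mathcal N(0,S(m))$ uniformly on bounded sets.*

*(c) $\mathbb P(|Z_k-m_k|\ge t)\le2e^{-2st^2}$.*

*Proof.* Put $u(x)=x^xe^{-x}/\Gamma(x)$. This function is increasing, because $\Gamma'(x)/\Gamma(x)<\log x$. Stirling's lower bound gives $u(x)\le\sqrt x$. Since $\mathbb E\log Z_k\le\log m_k$,

$$
\mathbb E_q\log q\le\log\frac{\prod_ku(\gamma_k)}{u(s)}+\mathbb E_q\Psi\le\frac n2\log s+\mathbb E_q\Psi .
$$

Adding $-\mathbb E_q\log p=(a-1)\mathbb E_q\Psi+C_{K,a}$ proves (a).

For (b), Stirling's expansions give the local limit and show that the entropy of $q$ is $\frac12\log\big((2\pi e/s)^n\det S(m)\big)+o(1)$. They also give $\mathbb E_q\log p=\log p(m)+o(1)$.

For (c), a Beta variable of total concentration $s$ is sub-Gaussian with variance proxy at most $1/(4(s+1))$ (Marchal and Arbel, 2017). □

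**Lemma 2 (Latent charts).** *For each $\delta>0$ there are finitely many closed cubes $O_i\subset\mathbb R^n$ and affine maps $\Phi_i$, with linear parts $L_i$, with the following properties. The sets $\Phi_i(O_i)$ are disjoint, lie in the open simplex, and have total prior mass at least $1-\delta$. For $m$ in a neighborhood of $\Phi_i(O_i)$,*

$$
e^{-\delta}<p(m)|\det L_i|<e^\delta,\qquad e^{-\delta}I\prec\zeta(m)^{-2/n}L_i^{-1}S(m)L_i^{-\top}\prec e^\delta I .
$$

*Proof.* At a point $m_0$, the choice $L=\zeta(m_0)^{-1/n}S(m_0)^{1/2}$ makes the two expressions equal to $1$ and $I$. The inequalities then hold near $m_0$. Take finitely many disjoint open sets of this kind, of total mass greater than $1-\delta$. Exhaust each by disjoint images of closed cubes. □

In these charts, the prior is nearly Lebesgue measure and a concentrated posterior is nearly Gaussian with covariance $\omega I$. We will use the following pointwise comparison of Gaussian densities:

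$$
\Sigma_1\preceq\Sigma_2\preceq e^{2\delta}\Sigma_1\quad\Longrightarrow\quad\mathcal N(\cdot\,;0,\Sigma_1)\le e^{n\delta}\mathcal N(\cdot\,;0,\Sigma_2). \tag{3}
$$

### A.2 A priori bounds

**Removing the noise.** Call an encoder *randomized* if $\gamma$ is a random vector jointly distributed with the data, and $Z\sim\mathrm{Dir}(\gamma)$ given both. Randomization does not lower the infimum. Indeed, for fixed $f$ one can measurably select a nearly optimal $\gamma$ for each observation.

An encoder for $Y$ is a randomized encoder for $X$, and conversely. For $\eta>0$,

$$
\frac{\|Y-f\|^2}{1+\eta}\le\|X-f\|^2+\frac{\|Y-X\|^2}\eta, \tag{4}
$$

and the same holds with $X$ and $Y$ exchanged. We therefore work with the data $X$ and return to $Y$ through (4).

**Data charts.** For each $\delta>0$, we can partition $\mathcal M$ into finitely many Borel *pieces*, each contained in the graph of a $\delta$-Lipschitz map over a $d$-plane. Projection onto the plane is $1$-Lipschitz, and the lift to the graph is $(1+\delta)$-Lipschitz. The projected density lies between $\rho$ and $e^{d\delta}\rho$. Its averages over a grid converge to it almost everywhere and in $L^1$ as the mesh tends to zero. In particular, the position of the projected signal within its grid cell becomes uniform in total variation.

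**The gap.** For a possibly randomized encoder with posterior $q$, define

$$
g=\frac{\mathbb E_q\|X-f(Z)\|^2}{2\tau}+\mathrm{KL}(q\|p)+\log\rho(X)+\frac d2\log(2\pi\tau),\qquad\mathcal G=\mathbb Eg .
$$

Thus $\mathcal G=\mathcal L_\beta/\beta-h+\frac d2\log(2\pi\tau)$. Let $\bar q$ be the marginal law of $Z$.

**Lemma 3 (Consequences of a small gap).** *As $\tau\to0$, the following hold uniformly over models with finite $\mathcal G$.*

*(a) $\mathbb Ee^{-g}\le1+o(1)$. Hence $\mathcal G\ge-o(1)$, and $\mathbb E[g\mathbf 1_B]\ge\mathbb P(B)\log\mathbb P(B)-o(1)$ for every event $B$.*

*(b) $\mathrm{KL}(\bar q\|p)\le\mathcal G+o(1)$.*

*(c) $\tau^{-1}\mathbb E\|X-f(Z)\|^2+\mathbb E\Psi(Z)+\mathbb E|g|+\mathbb E\big|\mathrm{KL}(q\|p)-\frac d2\log\frac1\tau\big|\le C(1+\mathcal G)$.*

*(d) If $\limsup\mathcal G\le A<\infty$, then $\log(s\tau^{d/n})$ and $\log(\omega\tau^{-d/n})$ are bounded in probability. Every weak limit $\nu$ of the law of $m$ satisfies $\mathrm{KL}(\nu\|p)\le A$.*

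*Proof.* Let $\varphi_\tau(x)=(2\pi\tau)^{-d/2}e^{-\|x\|^2/2\tau}$. For each $\delta$ there is $r>0$ such that every set $\mathcal M\cap B(y,r)$ lies in one $\delta$-Lipschitz graph. The integral of $\varphi_\tau(\cdot-y)$ over that set is at most $(1+\delta)^d$. The rest of $\mathcal M$ contributes $o(1)$. Hence

$$
\sup_{y\in\mathbb R^D}\int_{\mathcal M}\varphi_\tau(x-y)\,dx\le1+o(1).
$$

The Gibbs variational inequality gives $e^{-g}\le\rho(X)^{-1}\int\varphi_\tau(X-f(z))\,p(dz)$. Taking expectations and applying Jensen's inequality proves (a). This argument holds for any prior and any posteriors.

Apply it with the prior $\bar q$. The identity $\mathbb E\,\mathrm{KL}(q\|p)=\mathbb E\,\mathrm{KL}(q\|\bar q)+\mathrm{KL}(\bar q\|p)$ (Hoffman and Johnson, 2016) then gives (b).

Applying (a) at $2\tau$ gives $\mathbb E\|X-f(Z)\|^2/(4\tau)\le\mathcal G+\frac d2\log2+o(1)$. The Gibbs inequality also gives $\frac a2\mathbb E\Psi(Z)\le\mathrm{KL}(\bar q\|p)+\log\mathbb E_pe^{a\Psi/2}$, and the last term is finite. Next, $|g|\le g+2e^{-g}$. The last term in (c) is now controlled through the definition of $g$.

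For (d), convexity gives $\Psi(m)\le\mathbb E_q\Psi$, so $m$ is tight in the open simplex. Part (c) and Lemma 1(a) show that $s\to\infty$ in probability. Lemma 1(b) then gives the two bounds in probability. Finally, $Z-m\to0$ in probability, so $m$ and $Z$ have the same weak limits. Part (b) and lower semicontinuity of KL finish the proof. □

We also record a standard consequence of data processing. For any probability $\nu$ and Borel set $B$,

$$
\nu(B)\log\frac1{p(B)}\le\mathrm{KL}(\nu\|p)+\log2 . \tag{5}
$$

### A.3 Codes between cubes

**Definition 1 (Code).** For an integer $\ell\ge2$, a *code of size $\ell$* consists of Borel maps

$$\mu:[0,\ell]^d\to[0,1]^n,\qquad v:[0,\ell]^d\to(0,1],\qquad F:[0,1]^n\to[0,\ell]^d,$$

with $\inf v>0$, such that for every $x$ the variable $U\sim\mathcal N(\mu(x),v(x)I_n)$ leaves $[0,1]^n$ with probability at most $\ell^{-6}$. Its cost at $x$ is

$$
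j(x)=\tfrac12\mathbb E\big[\|x-F(U)\|^2\mathbf 1_{U\in[0,1]^n}\big]-\tfrac n2\log(2\pi e\,v(x))-d\log\ell+\tfrac d2\log2\pi .
$$

Let $J$ be the average of $j$ over $[0,\ell]^d$. We define

$$
G(n,d)=\liminf_{\ell\to\infty}\ \inf_{\text{codes of size }\ell}J .
$$

To combine codes, we need compatible orderings of the latent and data spaces. Part (a) below uses the random partition method of Mendel and Naor (2007) and Naor and Tao (2012).

**Lemma 4 (Orderings).**

*(a) Let $E\subset\mathbb R^n$ be finite with mutual distances at least $1$, and let $\Delta\ge1$. One can list at least $e^{-2n/\Delta}|E|$ distinct points $u_1,u_2,\dots$ of $E$ so that*
$$|i-k|\le\big(8\Delta\,2^{\|u_i-u_k\|}\big)^n .$$

*(b) The unit cells of $[0,\ell]^d$ can be listed so that points of cells $i$ and $k$ are within distance $C_d(1+|i-k|)^{1/d}$.*

*Proof.* (a) For each level $t=1,\dots,\lceil\operatorname{diam}E\rceil$, independently draw an infinite sequence of independent uniform points in a sufficiently large ball. The level-$t$ *center* of $u\in E$ is the first of these within distance $2^t\Delta+t$ of $u$. Keep $u$ if, at every level, its center is within distance $2^t\Delta$. This has probability

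$$\prod_t(1+t2^{-t}/\Delta)^{-n}\ge e^{-2n/\Delta},$$

so some outcome keeps enough points.

Two kept points at distance at most $t$ have the same level-$t$ center, since the center of each is eligible for the other. Order the kept points lexicographically by their centers, highest level first. Put $t=\lceil\|u_i-u_k\|\rceil$. Then $u_i$ and $u_k$ share their centers at all levels from $t$ upward, and so do all points listed between them. These points lie in a ball of radius $2^t\Delta$. By comparing volumes, there are at most $(2^{t+1}\Delta+1)^n$ of them.

(b) The Hilbert curve $[0,1]\to[0,\ell]^d$ is $1/d$-Hölder with constant $C_d\ell$. It maps the $2^d$-adic intervals of each generation onto distinct dyadic subcubes. Order the cells by the first visit to their centers.

If two centers are at distance $r$, the interval between their visits contains a $2^d$-adic interval whose image has side at least $c_dr$. The interior of that image contains at least $(c_dr-1)_+^d$ centers, which are visited only during this interval. Thus $(c_dr-1)_+^d\le1+|i-k|$. □

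**Lemma 5 (A code of bounded cost).** *For every sufficiently large $\ell$ there is a code of size $\ell$ with $j(x)\le6n+C_d$ for all $x$.*

*Proof.* Let $B_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball in $\mathbb R^n$. Define $b$ by $b^n=e^{2n}B_n\ell^d$. A maximal $1$-separated subset of a cube of side $b$ has at least $e^{2n}\ell^d$ points. Lemma 4(a) with $\Delta=1$ supplies points $u_1,\dots,u_{\ell^d}$.

Encode cell $i$ of Lemma 4(b) by $u_i+\sqrt{v_0}\,\xi$, where $\xi$ is standard Gaussian and $v_0=1/(112n)$. Decode to the center of cell $k$, where $u_k$ is the nearest listed point. With $r=2\sqrt{v_0}\|\xi\|$, we have $\|u_i-u_k\|\le r$, and $k=i$ if $r<1$. The squared error is therefore at most

$$
C_d\big(1+\mathbf 1_{r\ge1}(8\cdot2^r)^{2n/d}\big)\le C_d\big(1+e^{7nr^2-n}\big)=C_d\big(1+e^{\|\xi\|^2/4-n}\big).
$$

Its expectation is at most $2C_d$.

Rescale the concentric cube of side $2b$ to $[0,1]^n$. The exit probability is at most $2ne^{-b^2/(8v_0)}$, which is below $\ell^{-6}$ for large $\ell$. With $v=v_0/(2b)^2$,

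$$
-\tfrac n2\log(2\pi ev)-d\log\ell\le n\big(\tfrac12\log112+\log2+2\big)\le6n .\qquad\square
$$

### A.4 Proof of Theorem 1

The proof has three parts:

1. We turn a code into a VAE for any signal and any prior concentration (Lemma 6).
2. We extract codes from any sequence of VAEs with bounded gap (Lemma 7).
3. We combine the two bounds and restore the observation noise.

**Lemma 6 (From codes to VAEs).** *For every code of size $\ell$ and every $\Delta\ge1$,*

$$
\limsup_{\tau\to0}\ \inf\mathcal G\le J+\frac{2n}\Delta+\frac{C(\Delta,n,d)}\ell .
$$

*Proof.* **Allocation.** Fix a small $\delta$, with the corresponding latent and data charts. Divide the plane of each piece into grid cubes $Q$ of side $r$. Let $P_Q$ be the probability that $X$ lies in that piece and projects into $Q$, and ignore cubes with $P_Q=0$.

As $r\to0$, we have $\max P_Q\to0$. Fatou's lemma, applied to $x\log x\ge-1/e$, gives $\limsup\sum_QP_Q\log(r^d/P_Q)\le h$. The cubes $O_i$ have total volume at least $1-2\delta$. We can therefore fix $r$ so that

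$$
\sum_QP_Q\log(r^d/P_Q)\le h+\delta \tag{6}
$$

and each $Q$ can be assigned its own slab of some $O_i$, of volume $(1-3\delta)P_Q$.

**Construction.** Cover $Q$ by a cubic array of $N=\lceil r/(\ell\sqrt\tau)\rceil^d$ *tiles* of side $\ell\sqrt\tau$. Define $b$ by

$$
Nb^n=e^{-2n/\Delta}(1-4\delta)P_Q .
$$

For small $\tau$, a fixed compact subset of the interior of the slab contains at least $e^{2n/\Delta}N$ grid cubes of side $b$, which we call *blocks*. Apply Lemma 4(a) to their centers, in units of $b$. Match the first $N$ listed blocks with the tiles, ordered by Lemma 4(b).

Suppose that $X$ projects into tile $i$, at normalized position $x\in[0,\ell]^d$. Place the posterior mean at normalized position $\mu(x)$ in block $i$. Choose $s$ so that $\omega=e^{-\delta}b^2v(x)$. Then $s$ is of order $\tau^{-d/n}$, uniformly in $x$.

On block $k$, the decoder is the copy of $F$ with values in tile $k$, lifted to the graph. Elsewhere in the slab, it finds the nearest center of a matched block and returns the lifted center of the matched tile. Outside the slabs it is constant.

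**Rate.** Lemma 1(b) gives

$$
\mathrm{KL}(q\|p)=-\frac n2\log(2\pi e\,v(x))+\log\frac{r^d}{P_Q}-d\log\ell-\frac d2\log\tau+\frac{2n}\Delta+O(\delta)+o(1). \tag{7}
$$

**Distortion.** Let $W$ be the chart displacement of $Z$ from its mean, in units of $b$. It is asymptotically Gaussian, with covariance between $e^{-2\delta}v(x)I$ and $v(x)I$. By (3), the event that $Z$ stays in its own block contributes at most $(1+\delta)^2e^{n\delta}$ times the distortion term of $j(x)$, plus $o(1)$.

Suppose that $Z$ leaves its block but stays in the slab. It is decoded through a block whose center is within $2\|W\|+\sqrt n$ of the center of block $i$. By Lemma 4, the squared error divided by $\tau$ is at most $C\ell^2e^{C\|W\|}$, where $C=C(\Delta,n,d)$. Lemma 1(c) makes this bound uniformly integrable, so we may pass to the Gaussian limit. By (3), $v\le1$ and Cauchy–Schwarz, this event contributes at most $C'\ell^2\ell^{-3}+o(1)$.

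Leaving the slab has probability $O(\exp(-c\tau^{-d/n}))$. Since the decoder is bounded, this contributes $o(1)$.

Finally, $x$ becomes uniform in total variation and $j$ is bounded. Add the distortion to (7), use (6), and let $\tau\to0$ and then $\delta\to0$. □

**Lemma 7 (From VAEs to codes).** *If a sequence of deterministic models has $\tau\to0$ and $\mathcal G\to A<\infty$, then $G(n,d)\le A$.*

*Proof.* Fix a small $\eta>0$. Constants $C$ depend only on $n$ and $d$. All statements are for sufficiently small $\tau$.

**Step 1: good points.** By Lemma 3, there is $H\ge1$ such that, with probability at least $1-\eta$,

$$
\mathbb E_q\|X-f(Z)\|^2\le H\tau,\qquad|g|\le H,\qquad\rho(X),\ \omega\tau^{-d/n}\in[1/H,H].
$$

By Lemma 3(d) and (5), we can choose $\delta\le\eta/H$ so that $m$ lies in the latent charts with probability at least $1-\eta$. Shrink the data pieces to disjoint compact sets of total probability at least $1-\eta$. Call $x$ *good* if it meets all these requirements. Good points have probability at least $1-3\eta$.

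From now on, measure latent chart coordinates in units of $\tau^{d/(2n)}$. For good $x$, let $\mu(x)$ be the coordinate of its posterior mean, and put $v(x)=e^{-\delta}\omega\tau^{-d/n}\in[1/(2H),H]$. For each fixed $R$, Lemma 1(b) and (3) give, uniformly over good $x$,

$$
q_x(u)\ge e^{-2n\delta}\,\mathcal N(u;\mu(x),v(x)I)\qquad\text{for }\|u-\mu(x)\|\le R, \tag{8}
$$

$$
\mathrm{KL}(q_x\|p)=-\tfrac n2\log(2\pi e\,v(x))-\tfrac d2\log\tau+O(\delta). \tag{9}
$$

We draw two consequences.

*Small sets contain few means.* There is $\theta>0$ such that every union $\mathcal U$ of unit grid cubes of volume at most $\theta\tau^{-d/2}$ satisfies

$$
\mathbb P(X\text{ is good and }\mu(X)\in\mathcal U)\le\eta . \tag{10}
$$

To see this, discard the cubes that do not meet a chart cube. The remaining set has prior mass at most $2\theta$. By (8), it has posterior mass at least $c_H>0$ whenever it contains $\mu(X)$. Now apply (5) to $\bar q$.

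*Nearby means encode nearby data.* There is $C_H$ such that, for each fixed $R\ge1$, good points with means in the same chart satisfy

$$
\|\mu(x)-\mu(x')\|\le R\quad\Longrightarrow\quad\|x-x'\|\le\sqrt\tau\,e^{C_HR^2}. \tag{11}
$$

Indeed, (8) on the unit ball around $\mu(x)$ gives $\int\min(q_x,q_{x'})\ge c_He^{-H(R+1)^2}$. The inequality $\|x-x'\|^2\le2\|x-f\|^2+2\|x'-f\|^2$ gives $\|x-x'\|^2\int\min(q_x,q_{x'})\le4H\tau$.

**Step 2: a scale at which the latent space can be cut.** Choose integers $M_0$, $M\ge2$ and $L$, in this order, so that

$$
\frac{4n}{M_0}\le\theta,\qquad\frac{24nC_H}{M^2}\le\frac1{4HM_0^2},\qquad\frac{2M^n}L\le\theta .
$$

Consider nested grids of sides $M_0M^t$ for $t_0\le t\le t_0+L$, where $t_0$ is large and fixed. Call a grid cube *occupied* if it contains the mean of a good point. The occupied volume is nondecreasing in $t$ and at most $e^\delta\tau^{-d/2}\le2\tau^{-d/2}$. So it increases by at most $2\tau^{-d/2}/L$ between some two consecutive scales.

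Let $w$ be the larger of these two sides. After passing to a subsequence, $w$ does not depend on $\tau$. It can be made arbitrarily large through $t_0$.

Call the cubes of side $w$ *blocks*. A block is *full* if all its $M^n$ children are occupied. The occupied blocks that are not full have total volume at most $2M^n\tau^{-d/2}/L\le\theta\tau^{-d/2}$. The *margin* of a block is its boundary layer of width $w/M_0$. The margins of occupied blocks also have total volume at most $\theta\tau^{-d/2}$. By (10), with probability at least $1-5\eta$, the point $X$ is good and its mean lies in a full block, outside the margin.

Two good means in a full block are joined by at most $M$ steps between good means, each of length at most $2\sqrt n\,w/M$. By (11), the corresponding data points are within distance $R_w\sqrt\tau$, where

$$
R_w=M\exp(4nC_Hw^2/M^2).
$$

Set $\ell=\lceil R_w/\eta\rceil$. An isotropic Gaussian of variance at most $H$, centered outside the margin, leaves its block with probability at most

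$$
2n\exp\big(-w^2/(2HM_0^2)\big)\le\ell^{-6}. \tag{12}
$$

The last inequality holds for large $w$, by the choice of $M$.

**Step 3: assigning blocks to tiles.** Divide the plane of each piece into tiles $T$ of side $\ell\sqrt\tau$. Let $P_T$ be the probability of $T$, and put $\rho_T=P_T/(\ell\sqrt\tau)^d$. Call a good point $x$ *retained* if:

- its mean lies in a full block, outside the margin;
- its projection is farther than $R_w\sqrt\tau$ from the boundary of its tile $T$;
- $|\log(\rho_T/\rho(x))|\le(d+1)\delta$.

By Step 2 and the convergence of grid averages, retained points have probability at least $1-C\eta$.

The pieces are at positive distance from each other. Hence retained points that share a block also share a piece and a tile. Consider only the tiles that contain the projection of a retained point. They satisfy $\rho_T\ge1/(2H)$, and their total probability $P_0$ is at least $1-C\eta$.

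Let $N_T$ be the number of blocks used by the retained points of $T$. Define $\lambda_T$ by $N_Tw^n=\lambda_T\rho_T\ell^d$. No block serves two tiles, so

$$
\sum_TP_T\lambda_T=\tau^{d/2}\sum_TN_Tw^n\le e^\delta . \tag{13}
$$

**Step 4: one code for each tile.** Identify $T$ with $[0,\ell]^d$. Take its $N_T$ blocks and one spare cube of volume at least $\eta\rho_T\ell^d$. Translate them, without overlap, into a cube of volume

$$
V_T\le(1+\eta)(\lambda_T+\eta)\rho_T\ell^d .
$$

To do so, round the sides of the spare cube and of the enclosing cube up to multiples of $w$. The loss is negligible because $\eta\rho_T\ell^d/w^n\to\infty$ as $w\to\infty$.

Encode the projection of a retained point $x$ by $\mathcal N(\mu(x),v(x)I)$, translated with its block. On that block, decode by $f$ followed by the nearest-point projection onto $T$. This projection does not increase the error. Encode all other positions in the spare cube, using Lemma 5. Define the decoder arbitrarily on the remaining space, and rescale the enclosing cube to $[0,1]^n$. By (12), the result is a code of size $\ell$.

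Leaving one's own block, or the spare cube, costs at most $d\ell^{-4}$. By (8), (9) and $H\delta\le\eta$,

$$
j\le\log(\lambda_T+\eta)+\hat g,\qquad
\hat g=\begin{cases}g(x)+C\eta&\text{at the projection of a retained point }x,\\ C+\log(1/\eta)&\text{elsewhere.}\end{cases}
$$

The function $\hat g$ is bounded independently of $\tau$. Replacing the uniform law on each tile by the projected law of $X$ therefore changes its overall average by $o(1)$. Jensen's inequality and (13) give

$$
\sum_TP_TJ_T\le\mathbb E[g\mathbf 1_{\text{retained}}]+C\eta\log\frac1\eta+P_0\log\Big(\frac{e^\delta}{P_0}+\eta\Big)+o(1).
$$

By Lemma 3(a), applied to the points that are not retained, the right side is at most $A+C\eta\log(1/\eta)$. Since $A\ge0$, some tile has

$$J_T\le\frac{A+C\eta\log(1/\eta)}{1-C\eta}.$$

This holds for arbitrarily large $\ell$. Letting $\eta\to0$ proves the lemma. □

*Proof of Theorem 1.* In Lemma 6, let $\ell\to\infty$ along codes that realize the lower limit defining $G$, and then let $\Delta\to\infty$. This gives $\limsup\inf\mathcal G\le G$. Lemma 3(a) then gives $G\ge0$, and Lemma 5 gives $G<\infty$. Lemma 7 gives $\liminf\inf\mathcal G\ge G$. This proves (1) for $Y=X$.

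With arbitrary posteriors, the normalized optimum is

$$
\inf_f\ -\mathbb E\log\int e^{-\|X-f(z)\|^2/2\tau}\,p(dz).
$$

Since $p$ has no atoms, $f(Z)$ can have any law, so this value does not depend on $K$. It is at most the Dirichlet optimum for $K=d+1$, and $G(d,d)=0$ by the direct construction in A.5. Lemma 3(a) gives the matching lower bound.

For $\varepsilon>0$, apply (4) in both directions with $\eta=\sqrt\varepsilon$. Changing $\tau$ by a factor $1+\eta$ changes the noiseless formula by $\frac d2\log(1+\eta)+o(1)$. The noise term contributes at most $(1+\eta)\varepsilon/(2\eta)$. The total is $O(\sqrt\varepsilon)+o(1)$. □

### A.5 Proof of Theorem 2

**Upper bounds.** Lemma 5 gives the upper bound in (2). For $n=d$, put $c=(1-2\ell^{-1/2})/\ell$, $\mu(x)=\ell^{-1/2}\mathbf 1+cx$ and $v=c^2$. Let $F$ be the inverse of the affine map $\mu$, followed by projection onto $[0,\ell]^d$. For large $\ell$ this is a code, with distortion term at most $d/2$. Hence $j\le-d\log(1-2\ell^{-1/2})$, and $G(d,d)=0$.

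**Notation for the lower bounds.** Given a code, let $X$ be uniform on $[0,\ell]^d$, and write "in" for the event $U\in[0,1]^n$. Put

$$
\mathcal E=\tfrac12\|X-F(U)\|^2,\qquad\chi=\frac{\|U-\mu(X)\|^2}{2v(X)},\qquad b=\log\big(\ell^d(2\pi v(X))^{n/2}\big).
$$

Then $\chi\sim\mathrm{Gamma}(n/2)$ is independent of $X$, the pair $(X,U)$ has density $e^{-b-\chi}$, and

$$
J=\mathbb E[\mathcal E\mathbf 1_{\rm in}]-\mathbb Eb-\tfrac n2+\tfrac d2\log2\pi . \tag{14}
$$

**A zero constant forces $n=d$.** Suppose that $J\to0$ along codes with $\ell\to\infty$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Let $\mathbb Q$ be the probability with density $\varphi(x-F(u))$ on $\mathbb R^d\times[0,1]^n$. On the event "in", the log-ratio of the density of $(X,U)$ to that of $\mathbb Q$ is

$$
I=\mathcal E-b-\chi+\tfrac d2\log2\pi .
$$

We have $b\le d\log\ell+C$, and the exit probability is at most $\ell^{-6}$. So (14) gives $\mathbb E[I\mathbf 1_{\rm in}]\le J+o(1)$. Apply Pinsker's inequality to the law of $(X,U)$ conditioned on "in". It shows that the law of $(X,U)$ is within $o(1)$ of $\mathbb Q$ in total variation. In particular, $I\to0$ in probability.

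Let $\nu$ be the image of Lebesgue measure on $[0,1]^n$ under $F$, and let $\iota$ be the uniform density on $[0,\ell]^d$. Taking marginals gives $\|\nu*\varphi-\iota\|_1\to0$.

Now consider

$$k(x)=\big(e^{i\|x\|^2/2}-(1-i)^{-d/2}\big)\varphi(x),$$

which has integral zero. The Fourier transform of $\varphi$ has no zeros, so $\varphi*L^1$ is dense in $L^1$ (Wiener, 1932). Given $\eta>0$, choose $k_1\in L^1$ with $\|k-\varphi*k_1\|_1\le\eta$. Then $|\int k_1|\le\eta$, and

$$
\|\nu*k\|_1\le\eta+\|k_1\|_1\|\nu*\varphi-\iota\|_1+\|\iota*k_1\|_1\le2\eta+o(1).
$$

The last step uses that any fixed translation changes $\iota$ by $o(1)$ in $L^1$. Hence $\|\nu*k\|_1\to0$. Together with the total variation bound, this gives

$$
\mathbb E[e^{i\mathcal E}\mathbf 1_{\rm in}\mid X]\to(1-i)^{-d/2}\quad\text{in }L^1 .
$$

On the other hand, $I\to0$ and $b$ is a function of $X$. So the modulus of the same conditional expectation tends to $|\mathbb Ee^{i\chi}|=2^{-n/4}$. Thus $2^{-d/4}=2^{-n/4}$, and $n=d$.

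**The explicit bound for $n\ge d$.** Put $r=2/d$. Let

$$\Omega_t=\{(x,u)\in[0,\ell]^d\times[0,1]^n:\ b+\chi\le t\},$$

and let $V(t)$ be its volume. The part of $[0,\ell]^d\times[0,1]^n$ where $\mathcal E\le y$ has volume at most $B_d(2y)^{d/2}$. Rearrangement and convexity therefore give, for any $V_0\ge0$,

$$
\int_{\Omega_t}\mathcal E\ \ge\ \frac{V(t)^{1+r}}{2(1+r)B_d^r}\ \ge\ \frac1{2B_d^r}\Big(V(t)V_0^r-\frac r{1+r}V_0^{1+r}\Big).
$$

Choose $V_0=e^{\bar b}(t-\bar b)_+^{n/2}/\Gamma(\frac n2+1)$, where $\bar b=\mathbb Eb$, and integrate against $e^{-t}dt$ over $\mathbb R$. Let $\chi'$ be $\chi$ plus an independent standard exponential variable, so that $\chi'\sim\mathrm{Gamma}(\frac n2+1)$. We obtain

$$
\mathbb E[\mathcal E\mathbf 1_{\rm in}]\ge\frac12\Big(\frac{e^{\bar b}}{B_d\Gamma(\frac n2+1)}\Big)^r\Big(\mathbb E\big[(b-\bar b+\chi')_+^{n/d}\mathbf 1_{\rm in}\big]-\frac r{1+r}\mathbb E(\chi')^{n/d}\Big).
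$$

For every real $y$, we have $\big(\mathbb E(y+\chi')_+^{2n/d}\big)^{1/2}\le C\big(1+\mathbb E(y+\chi')_+^{n/d}\big)$. Cauchy–Schwarz, conditionally on $X$, then gives

$$
\mathbb E\big[(b-\bar b+\chi')_+^{n/d}\mathbf 1_{\rm in}\big]\ge(1-C\ell^{-3})\,\mathbb E(b-\bar b+\chi')_+^{n/d}-C\ell^{-3}.
$$

Since $n\ge d$, Jensen's inequality in $b$ bounds the expectation on the right from below by $\mathbb E(\chi')^{n/d}$. Moreover, $\mathbb E(\chi')^{n/d}=(1+r)\Gamma(\frac n2+\frac nd)/\Gamma(\frac n2)$. Thus

$$
\mathbb E[\mathcal E\mathbf 1_{\rm in}]\ge(1-O(\ell^{-3}))\,c_*e^{r\bar b},\qquad
c_*=\frac{\Gamma(\frac n2+\frac nd)}{2\,\Gamma(\frac n2)\,\big(B_d\Gamma(\frac n2+1)\big)^r}.
$$

Insert this in (14). Using $\min_y(c_*e^{ry}-y)=(1+\log(rc_*))/r$ and $B_d=\pi^{d/2}/\Gamma(\frac d2+1)$ gives the lower bound in (2). Stirling's formula gives its growth rate $\kappa_d$. □

### A.6 Proof of Theorem 3

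Regard $\gamma(Y)$ as a randomized encoder for $X$, with $2\tau$ in place of $\tau$. By (4) with $\eta=1$ and Theorem 1, its gap satisfies

$$
\mathcal G\le\beta^{-1}(\mathcal L_\beta-\inf\mathcal L_\beta)+O(1). \tag{15}
$$

**Parts 1 and 2.** The gap is bounded, so Lemma 3(d) gives the claims about $s$ and about weak limits. A law with a density has nonsingular covariance on the tangent space. Covariance is weakly continuous on the compact simplex, so the eigenvalue bound follows by taking subsequences.

**Part 3.** By part 1 and Lemma 1(c), there are $H,\theta>0$ such that, with probability at least $\theta$, the point $Y$ lies in the Hölder set and

$$
\|Y-X\|\le H\sqrt\tau,\qquad\|Z-m(Y)\|\le H\tau^{d/(2n)} .
$$

Fix $R\ge H$. For small $\tau$, the $H\sqrt\tau$-neighborhood of $\mathcal M$ is covered by $C(R\sqrt\tau)^{-d}$ sets of diameter at most $4R\sqrt\tau$. Hence $\bar q$ gives mass at least $\theta$ to a set of Lebesgue measure at most

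$$
C\Lambda_\tau^n(R\sqrt\tau)^{\alpha n-d}+CH^nR^{-d}.
$$

By Lemma 3(b), (5) and the integrability of $p$, any such set has Lebesgue measure at least some $c>0$ independent of $R$. Choose $R$ so that the second term is at most $c/2$. The first term is then at least $c/2$, which gives the bound on $\Lambda_\tau$.

**Uniformly Hölder encoders.** Suppose that the last claim fails. By (15), $\mathcal G=o(\log\frac1\tau)$ along a sequence. Lemmas 3(c) and 1(a) then give

$$\log s\ge\big(\tfrac dn-o_{\mathbb P}(1)\big)\log\tfrac1\tau .$$

Put $r=\tau^{d/(4n)}$. With probability tending to one, $\|Z-m(Y)\|\le r$ and $\|Y-X\|\le r$. The same covering argument, at scale $r$, places $Z$ in a set of Lebesgue measure at most $Cr^{\alpha n-d}$ with probability tending to one.

The density $p$ belongs to $L^{1+c}$ for some $c>0$. By Hölder's inequality, this set has prior mass at most $\tau^{c'}$ for some $c'>0$. Inequality (5) now gives $\mathrm{KL}(\bar q\|p)\ge(c'-o(1))\log\frac1\tau$, which contradicts Lemma 3(b). □
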